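# A Sharp Width–Length Inequality for the Bases of a Real Matrix, with an Application to Basis Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum volume basis preconditions the normal matrix of an $m\times n$ linear program to condition number at most $1+m(n-m)$. The two factors bound the squared lengths of a tableau column and of a tableau row. It is shown that, for real matrices, a long column and a long row are never both unavoidable. Every variable that can be basic as well as nonbasic has a tableau column in one basis and a tableau row in another whose squared lengths have product at most $n-1$. The inequality is sharp and holds, with weights, in every $q$-norm with $q\ge1$. It fails for $q<1$ and for complex matrices. The proof combines linear programming duality with Brouwer's fixed point theorem and is not constructive. The inequality is applied to matrices that are assembled in a tree from pieces of bounded size, with a single linking variable on each edge. For every column scaling, such a matrix has a basis preconditioner with condition number $n\,(\log n)^{O(1)}$. Given the tree, the basis is found in $O(n)$ arithmetic operations.

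## 1 Introduction

Every iteration of an interior point method for linear programming (LP) solves a system with the normal matrix $AD^2A^T$, where $A\in\mathbb R^{m\times n}$ has rank $m$ and $D$ is a positive diagonal matrix. Preconditioning with a basis $\mathcal B$, with complement $\mathcal N$, turns this matrix into

$$C=I+TT^T,\qquad T=D_{\mathcal B}^{-1}A_{\mathcal B}^{-1}A_{\mathcal N}D_{\mathcal N}. \tag{1}$$

Schork and Gondzio [14] choose a basis of maximum volume, for which no entry of the scaled tableau $T$ exceeds one in magnitude. The condition number of $C$ is then at most $1+m(n-m)$, a bound which they call pessimistic.

How good can a basis be? In the present terms, a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [6] says that some basis always achieves $\lambda_{\max}(C)\le n$. It was recently proved for $m=2$ [15], and its complex analogue is already false in that case [12]. For general matrices no polynomial improvement of the maximum volume bound appears to be known.

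The product $m(n-m)$ has a simple origin. Under the maximum volume criterion a tableau column can have squared length $m$, and a tableau row can have squared length $n-m$. When two parts of an LP are linked by one variable, a column from one part and a row from the other multiply to a dense rank-one submatrix of $T$. A bound of order $n$ is therefore possible only if a long column and a long row are never both forced.

This paper proves that statement for all real matrices, with the best constant. If variable $j$ is nonbasic in some basis and basic in another, then

$$\min_{\mathcal B\not\ni j}\|\text{column } j \text{ of } T\|_q^q\;\cdot\;\min_{\mathcal B\ni j}\|\text{row } j\text{ of }T\|_q^q\;\le\;n-1\qquad(1\le q<\infty). \tag{2}$$

For an unscaled network matrix, (2) is the width–length inequality for paths and cuts of Moore and Shannon [11]; weighted forms are due to Duffin [3] and Lehman [8]. Fulkerson [5] extended it to real matrices for $q=1$, where it follows from LP duality. The limit $q=\infty$ follows from the maximum volume principle [7]. Preconditioning needs $q=2$, where that principle gives only $m(n-m)$.

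The two known cases do not interpolate, because they are attained by different bases. Indeed, an example in [14] shows that neither optimality nor maximum volume implies the other. Section 3 reconciles the two criteria, as far as (2) requires, by letting the cost vector depend on the column scaling and passing to a fixed point. Section 4 derives (2), together with a version for feasible bases.

Section 5 treats matrices built from arbitrary real pieces with at most $k$ columns, joined in a tree of any depth by single linking variables. For fixed $k$ and every $D$ it constructs a basis with $\|T\|_F^2\le n(\log n)^{O(1)}$. This proves the conjectured bound for that class up to a polylogarithmic factor. Comparable bounds are known for network matrices through low-stretch spanning trees [1, 4]. Here the entries are unrestricted and, unlike the bound of [10] for the maximum weight basis, the result does not depend on them. The conjecture for general matrices is not settled.

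The following notation is used. $A_{\mathcal S}$ consists of the columns of $A$ indexed by $\mathcal S$, and $x_{\mathcal S}$ is the corresponding subvector. Inequalities between vectors hold componentwise, $t_+=\max(t,0)$, and $e_1$ is the first unit vector. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the two-norm.

## 2 Background

It is convenient to separate the distinguished column from the matrix and to absorb $D$ into the columns. A *block* is a pair $(A,b)$ in which $A\in\mathbb R^{m\times n}$ has rank $m\ge1$ and $b\in\mathbb R^m$ is nonzero. The bases of $[A\ \ b]$ are of two kinds. In either case $\mathcal N$ denotes the unused columns of $A$.

A *column basis* is a set $\mathcal B$ of $m$ indices with $A_{\mathcal B}$ nonsingular. Its *basic solution* $x$ has $x_{\mathcal B}=A_{\mathcal B}^{-1}b$ and $x_{\mathcal N}=0$. Its tableau is $T=A_{\mathcal B}^{-1}A_{\mathcal N}$.

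A *row basis* is a set $\mathcal R$ of $m-1$ indices with $[A_{\mathcal R}\ \ b]$ nonsingular. Its *basic row* is $h=A^Ty$, where $A_{\mathcal R}^Ty=0$ and $b^Ty=1$. Thus $h_{\mathcal N}^T$ is the last row of $[A_{\mathcal R}\ \ b]^{-1}A_{\mathcal N}$. The other rows form its tableau $T$.

The two kinds of bases parametrize the solutions of $Av=bt$ by

$$v_{\mathcal B}=x_{\mathcal B}\,t-Tv_{\mathcal N}\qquad\text{and by}\qquad t=h_{\mathcal N}^Tv_{\mathcal N},\quad v_{\mathcal R}=-Tv_{\mathcal N}. \tag{3}$$

Conversely, a set is a column basis if $(v_{\mathcal N},t)$ can be prescribed freely and determines the solution. It is a row basis if this holds for $v_{\mathcal N}$ alone. Every basic solution and every basic row satisfy

$$h^Tx=1. \tag{4}$$

Row operations do not change $x$, $h$ or $T$. Multiplying each column $j$ by $d_j>0$ turns $x_j$, $h_j$ and $T_{ij}$ into $x_j/d_j$, $d_jh_j$ and $T_{ij}d_j/d_i$. Multiplying $b$ by $\alpha\ne0$ turns $x$ and $h$ into $\alpha x$ and $h/\alpha$, and leaves $T$ unchanged.

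A vector $c$ outside the row space of $A$ defines the block

$$\left(\begin{bmatrix}c^T\\A\end{bmatrix},\,e_1\right). \tag{5}$$

Its row bases are the bases $\mathcal B$ of $A$, and its basic rows are the reduced cost vectors $c-A^TA_{\mathcal B}^{-T}c_{\mathcal B}$.

By Cramer's rule, each entry of $x_{\mathcal B}$, $h_{\mathcal N}$ or $T$ is, up to sign, the determinant after one exchange divided by the determinant before it. This gives the maximum volume bound.

**Lemma 2.1.** *Every block has a basic solution $x$ and a basic row $h$ with $\|x\|_\infty\|h\|_\infty\le1$. Hence $\|x\|^2\|h\|^2\le m(n+1-m)$.*

*Proof.* Scale $b$ so that the largest absolute determinant is the same for both kinds of bases, and take a maximizer of each kind. All entries of $x$ and $h$ are then at most one in magnitude. The two vectors have at most $m$ and $n+1-m$ nonzeros. □

To see the connection with the conjecture, consider a matrix of full row rank whose null space is

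$$\{(v,v'):\ Av=bt=Av'\text{ for some }t\}.$$

It has $2n$ columns and rank $2m-1$. A basis cannot contain the support of a nonzero null vector, so it consists of a column basis in one copy and a row basis in the other. By (3), its tableau contains $x_{\mathcal B}h_{\mathcal N}^T$ as a submatrix, up to sign. The conjecture would therefore give a pair with $\|x\|^2\|h\|^2\le 2n-1$. Theorem 4.2 gives the bound $n$ unconditionally.

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector $v$ of a real subspace is a sum of elementary vectors $v^i$ that *conform* to it, meaning that $v^i_j\ne0$ implies $v^i_jv_j>0$ [13]. If $A^Ty$ is elementary in the row space of $A$, then the columns orthogonal to $y$ have rank $m-1$. If in addition $b^Ty\neq0$, then $A^Ty/b^Ty$ is a basic row.

## 3 Optimal Bases with Maximum Volume Bounds

Let $(A,b)$ be a block for which $Ax=b$, $x\ge0$ is feasible. Let $c(d)>0$ be a cost vector that depends continuously on scaling factors $d>0$, and consider

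$$\text{minimize } c(d)^Tx\quad\text{subject to } Ax=b,\ x\ge0. \tag{6}$$

For a column basis $\mathcal B$, write $x^{\mathcal B}$ for its basic solution and put

$$v^{\mathcal B}(d)=A^TA_{\mathcal B}^{-T}c(d)_{\mathcal B}.$$

The basis is optimal if $x^{\mathcal B}\ge0$ and $v^{\mathcal B}(d)\le c(d)$. An optimal basis exists for every $d$, because (6) is feasible and bounded. A basic row $h$ is said to *agree* with a vector $v$ if $h_jv_j\ge0$ for all $j$.

**Theorem 3.1.** *There exists $d>0$ such that every optimal basis $\mathcal B$ of (6) satisfies*

*(i) $x^{\mathcal B}_j\le d_j$ for all $j$;*

*(ii) $d_jh_j\le1$ for all $j$ and all basic rows $h$ that agree with $v^{\mathcal B}(d)$.*

In the scaling $d$, the optimal solution and all these rows thus obey the upper bound of one from the maximum volume criterion.

*Proof.* Choose $0<\alpha\le\beta$ such that $x_j\le\beta$ and $\alpha h_j\le1$ for all basic solutions $x$, all basic rows $h$ and all $j$. Let $K=[\alpha,\beta]^n$ and define the finitely many closed sets

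$$\Omega_{\mathcal B}=\{d\in K:\mathcal B\text{ is optimal}\},\qquad \Omega_{\mathcal B,h}=\{d\in\Omega_{\mathcal B}: h\text{ agrees with }v^{\mathcal B}(d)\}.$$

First, the requirements (i) and (ii) never conflict, even when they come from different optimal bases. Let $d\in\Omega_{\mathcal B}\cap\Omega_{\mathcal B',h}$. If $x^{\mathcal B}_j>0$, then complementary slackness gives $v^{\mathcal B'}_j(d)=c_j(d)>0$, and so $h_j\ge0$. All terms of the sum (4) are therefore nonnegative, and

$$x_j^{\mathcal B}h_j\le1\quad\text{for all }j. \tag{7}$$

Define $f(d)\in K$ by

$$f_j(d)=\max\bigl(\alpha,\ \max\{x_j^{\mathcal B}:d\in\Omega_{\mathcal B}\}\bigr).$$

By (7) and the choice of $\alpha$,

$$x^{\mathcal B}\le f(d)\ \text{ if } d\in\Omega_{\mathcal B},\qquad f_j(d)h_j\le1\ \text{ for all } j \text{ if }d\in\Omega_{\mathcal B,h}. \tag{8}$$

The map $f$ is discontinuous. It is smoothed by a partition of unity, as in Michael's selection theorem [9]. Let $U(d)$ be what remains of $K$ after removing all sets $\Omega_{\mathcal B}$ and $\Omega_{\mathcal B,h}$ that do not contain $d$. This is a relatively open neighbourhood of $d$. Take a finite subcover $U(d^1),\dots,U(d^r)$ of $K$ and a subordinate partition of unity $\psi_1,\dots,\psi_r$. The map

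$$\varphi(d)=\sum_i\psi_i(d)f(d^i)$$

is continuous from $K$ to $K$. By Brouwer's theorem it has a fixed point $d$.

If $\psi_i(d)>0$, then $d\in U(d^i)$, so each of the closed sets that contains $d$ also contains $d^i$. By (8), the vector $f(d^i)$ then satisfies all the linear inequalities that (i) and (ii) demand of $d$. Since $d$ is a convex combination of these vectors, it satisfies them as well. □

## 4 The Width–Length Inequality

Theorem 3.1 leaves the function $c(d)$ free. With $c_j(d)=d_j^{q-1}$, the optimal value bounds the $q$-th powers of the primal solution, and its reciprocal bounds those of the rows on average.

**Theorem 4.1.** *Let $(A,b)$ be a block for which $Ax=b$, $x\ge0$ is feasible, and let $1\le q<\infty$. There are a basic solution $x\ge0$, basic rows $h^1,\dots,h^r$ conforming to a common vector, and positive weights $\pi_i$ of sum one such that*

$$\|x\|_q^q\,\sum_i\pi_i\,(h^i_j)_+^q\le1\qquad\text{for every } j.$$

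*Proof.* Apply Theorem 3.1 with $c_j(d)=d_j^{q-1}$. Take an optimal basis, with solution $x$ and $v=v^{\mathcal B}(d)$. The optimal value $\lambda=c(d)^Tx=v^Tx$ is positive because $x\ne0$. By (i),

$$\|x\|_q^q\le\sum_jd_j^{q-1}x_j=\lambda. \tag{9}$$

Write $v$ as a sum of conforming elementary vectors $v^i=A^Ty^i$, and put $\lambda_i=b^Ty^i=x^Tv^i$. The $\lambda_i$ sum to $\lambda$. They are nonnegative because $v$ is positive on the support of $x$.

For those $i$ with $\lambda_i>0$, put $h^i=v^i/\lambda_i$ and $\pi_i=\lambda_i/\lambda$. Each $h^i$ is a basic row that agrees with $v$, so (ii) gives $(h^i_j)_+\le1/d_j$. Conformity and $v\le c(d)$ give

$$\sum_i\pi_i(h_j^i)_+\le\frac{(v_j)_+}{\lambda}\le\frac{d_j^{q-1}}{\lambda}.$$

Therefore $\sum_i\pi_i(h^i_j)_+^q\le1/\lambda$. Multiplying by (9) completes the proof. □

**Theorem 4.2.** *Let $(A,b)$ be any block, let $1\le q<\infty$, and let $\ell,w\in\mathbb R^n$ be nonnegative. Then*

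$$\Bigl(\min_x\sum_j\ell_j|x_j|^q\Bigr)\Bigl(\min_h\sum_jw_j|h_j|^q\Bigr)\le\sum_j\ell_jw_j, \tag{10}$$

*where $x$ ranges over the basic solutions and $h$ over the basic rows.*

*Proof.* The block $([A\ \ {-A}],b)$ is feasible, so Theorem 4.1 applies to it. A basic solution $(x^+,x^-)$ of this block gives a basic solution $x=x^+-x^-$ of $(A,b)$ with the same norm. Its basic rows are the vectors $(h,-h)$, where $h$ is a basic row of $(A,b)$.

For each $j$, the numbers $h_j^i$ are all nonnegative or all nonpositive. Using index $j$ or $n+j$ accordingly gives

$$\|x\|_q^q\sum_i\pi_i|h^i_j|^q\le1.$$

Multiplying by $w_j$ and summing over $j$ proves (10) when all $\ell_j=1$. For $\ell>0$, apply this case to the columns scaled by $\ell_j^{-1/q}$, with the weights $\ell_jw_j$. The case $\ell\ge0$ follows by continuity, since both minima are over finite sets. □

Inequality (2) is Theorem 4.2 with unit weights, for the block formed by column $j$ of $AD$ and the other $n-1$ columns. In particular, the following statement about a single basis holds.

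**Corollary 4.3.** *For every real $m\times n$ matrix $A$ of rank $m$, every positive diagonal $D$ and every index $j$, there is a basis in which the row or column of the scaled tableau belonging to $j$ has two-norm at most $(n-1)^{1/4}$.*

*Proof.* If $j$ is in no basis, its tableau column is zero. If it is in every basis, its tableau row is zero. Otherwise take the smaller factor in (2) with $q=2$. □

The dual form bounds reduced costs by the slope of the steepest elementary direction.

**Corollary 4.4.** *Let $A$ have full row rank and let $c$ be outside its row space. Then some basis has a reduced cost vector $z$ with*

$$\|z\|\le\sqrt n\,\max_g\frac{|c^Tg|}{\|g\|},$$

*where $g$ ranges over the elementary vectors of the null space of $A$.*

*Proof.* Apply (10) with $q=2$ and unit weights to the block (5). Its basic solutions are elementary null vectors $g$ with $c^Tg=1$. □

Three examples show that Theorem 4.2 cannot be improved or extended in the obvious directions.

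*The constant is sharp.* Let $A$ consist of $s$ copies of the $m\times m$ identity, and let $b$ be the vector of ones. All basic solutions and basic rows are 0/1 vectors, with $m$ and $s$ ones respectively. With unit weights, both sides of (10) equal $ms=n$.

*The condition $q\ge1$ is needed.* Let

$$A=\begin{bmatrix}1&1&0\\0&1/2&1\end{bmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

The basic solutions are $(1,0,1)$, $(0,1,\frac12)$ and $(-1,2,0)$. The basic rows are $(1,1,0)$, $(0,\frac12,1)$ and $(-1,0,2)$. For $0<q<1$ put $s=2^{q-1}$, $\ell=(1-s,\frac12,s)$ and $w=(1-s,s,\frac12)$. All six weighted sums equal one, whereas $\ell^Tw=1-s+s^2<1$.

*The matrix must be real.* Let

$$[A\ \ b]=\begin{bmatrix}1&0&1&1\\0&1&1&e^{i\pi/3}\end{bmatrix}.$$

All $2\times2$ minors have modulus one. Every basic solution and every basic row therefore has exactly two nonzeros, both of modulus one. With unit weights, the left side of (10) is $4$ and the right side is $3$. Thus no argument that is equally valid over the complex numbers, such as that of Lemma 2.1, can prove (10).

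## 5 Preconditioning Tree-Structured Matrices

**Definition 5.1.** *Every $1\times1$ block is $k$-nested. A larger block $(A,b)$ is $k$-nested if there are a block $(G,g)$ with $s$ columns, $2\le s\le k$, $k$-nested blocks $(A^1,b^1),\dots,(A^s,b^s)$, and a partition $v=(v^1,\dots,v^s)$ of the variables such that*

$$Av=bt\iff Gu=gt\ \text{ and }\ A^jv^j=b^ju_j\ \ (1\le j\le s)\ \text{ for some }u\in\mathbb R^s.$$

*A matrix $A$ is $k$-nested if $(A,b)$ is $k$-nested for some $b$.*

The blocks $(G,g)$ are the nodes of a tree, and each subproblem is coupled to its parent through one scalar. In matroid terms this is an iterated 2-sum. The entries of the nodes and the depth of the tree are arbitrary. If $A$ is $k$-nested then so is $AD$, because the scaling can be absorbed into the $1\times1$ blocks.

The maximum volume bound is attained within this class. The identity followed by $n-m$ columns of ones is 2-nested. The identity is a maximum volume basis of this matrix, and it gives $\lambda_{\max}(C)=1+m(n-m)$.

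A better basis will be assembled from the leaves upwards. Each subproblem offers a column basis and a row basis, and its parent decides which one is used. Given a node $(G,g)$, weights $\ell,w>0$, a column basis $\mathcal B$ and a row basis $\mathcal R$, put

$$p=\Bigl(\sum_j\ell_jx_j^2\Bigr)\Bigl(\sum_jw_jh_j^2\Bigr),\qquad \tau=\tau(\mathcal B)+\tau(\mathcal R).$$

Here $\tau(\mathcal S)=\sum_{i,j}\ell_iw_jT_{ij}^2$ for the tableau $T$ of $\mathcal S$.

**Lemma 5.2.** *In Definition 5.1, let each $(A^j,b^j)$ have a column basis $\mathcal B^j$ and a row basis $\mathcal R^j$, with $\ell_j=\|x^j\|^2$ and $w_j=\|h^j\|^2$. Suppose both tableaus have squared Frobenius norm at most $f_j$. For a basis $\mathcal S$ of $(G,g)$ of either kind, let*

$$\tilde{\mathcal S}=\bigcup_{j\in\mathcal S}\mathcal B^j\ \cup\ \bigcup_{j\notin\mathcal S}\mathcal R^j.$$

*Then $\tilde{\mathcal B}$ is a column basis and $\tilde{\mathcal R}$ is a row basis of $(A,b)$. They satisfy $\|\tilde x\|^2\|\tilde h\|^2=p$, and both tableaus have squared Frobenius norm at most $\tau+\sum_jf_j$.*

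*Proof.* Prescribe the variables outside $\tilde{\mathcal S}$, and also $t$ if $\mathcal S$ is a column basis. Now apply (3) three times.

1. For $j\notin\mathcal S$, the row basis $\mathcal R^j$ determines $v^j$ and $u_j=(h^j)^Tv^j$.
2. The basis $\mathcal S$ determines the remaining $u_i$, and also $t$ if it is a row basis.
3. For $i\in\mathcal S$, the column basis $\mathcal B^i$ determines $v^i$.

Hence $\tilde{\mathcal S}$ is a basis of the same kind as $\mathcal S$. The parts of $\tilde x$ are $x_ix^i$, and the parts of $\tilde h$ are $h_jh^j$. The nonzero parts of the tableau are one tableau from each subproblem and, for $i\in\mathcal S$ and $j\notin\mathcal S$, a rank-one submatrix of squared Frobenius norm $\ell_iw_jT_{ij}^2$. □

Theorem 4.2 allows the product $p$ to grow only additively along the tree. Its constant one is essential, because any larger constant would be raised to the power of the depth. The bases that it provides may, however, have large tableaus. The next lemma controls these, at a price that does not involve the largest product $\ell_jw_j$.

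**Lemma 5.3.** *For every $k$ there is an integer $a$ with the following property. Let $(G,g)$ be a block with between $2$ and $k$ columns, let $\ell,w>0$, and let $0<\varepsilon\le1$. Put*

$$\nu=\ell^Tw,\qquad\theta=\nu-\max_j\ell_jw_j,\qquad\eta=(\varepsilon/2)^a.$$

*Then some pair $(\mathcal B,\mathcal R)$ satisfies*

$$p+\eta\tau\le\nu+\varepsilon\theta. \tag{11}$$

*Proof.* It suffices to show that for each $\varepsilon$ some $\eta>0$ works for all data. Indeed, the supremum of such $\eta\le1$ is then a positive nondecreasing function of $\varepsilon$. It is semialgebraic by the Tarski–Seidenberg theorem. It is therefore bounded below by a power of $\varepsilon$ near zero [2, Proposition 2.6.1], which gives $a$.

Fix $\varepsilon$ and suppose there is a sequence of counterexamples with $\eta\to0$. Subsequences are taken without further mention. Assume that all $G$ have the same shape and that index $1$ maximizes $\ell_jw_j$. The other indices are called *light*. By column scaling and homogeneity, assume

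$$w_j=1\ \text{ for all } j,\qquad \ell_1=1-\theta,\qquad \ell_j=\theta\sigma_j\ \ (j>1),\qquad\sum_{j>1}\sigma_j=1,$$

where $\theta\to\theta^*$ and $\sigma$ converges. A contradiction follows once pairs are found that satisfy one of

- (A) $\limsup p<1+\varepsilon\theta^*$ and $\tau=O(1)$;
- (B) $p\le1+o(\theta)$ and $\tau=O(\theta)$.

*Step 1: the case $\theta^*>0$.* Normalize $GG^T=I$ and $\|g\|=1$, and pass to the limit. Theorem 4.2 gives a pair with $p\le1$ for the limit block. By continuity the same pair satisfies (A). From now on $\theta\to0$.

*Step 2: comparison of volumes.* Let $V_{ij}$ be the largest absolute determinant of a basis of $[G\ \ g]$ that contains column $1$ exactly if $i=1$ and contains $g$ exactly if $j=1$. Put $V_{ij}=0$ if there is no such basis. When $V_{ij}>0$, Cramer's rule gives the following bounds for a maximizer, up to factors depending on $k$.

| type | its factor in $p$ | its term in $\tau$ |
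|---|---|---|
| $00$ | $\theta V_{01}^2/V_{00}^2$ | $\theta+\theta V_{10}^2/V_{00}^2$ |
| $10$ | $(V_{01}^2+\theta V_{11}^2)/V_{10}^2$ | $\theta+V_{00}^2/V_{10}^2$ |
| $01$ | $(V_{10}^2+V_{00}^2)/V_{01}^2$ | $\theta+\theta V_{11}^2/V_{01}^2$ |
| $11$ | $V_{10}^2/V_{11}^2$ | $\theta+V_{01}^2/V_{11}^2$ |

Bases of both kinds exist, so the ratios

$$\alpha_0=\frac{V_{00}^2}{\theta V_{10}^2},\qquad\alpha_1=\frac{V_{11}^2}{V_{01}^2}$$

are well defined in $[0,\infty]$. Assume that each is bounded or tends to infinity.

- If both tend to infinity, types $00$ and $11$ give $p=O(1/(\alpha_0\alpha_1))$.
- If only $\alpha_0$ does, types $00$ and $01$ give $p=O(1/\alpha_0+\theta)$.
- If only $\alpha_1$ does, types $10$ and $11$ give $p=O(1/\alpha_1+\theta)$.

In each case $p\to0$ and $\tau=O(1)$, so (A) holds. From now on both ratios are bounded.

*Step 3: a normal form.* Scale $g$ so that $V_{01}=V_{10}$, and multiply by the inverse of the maximizer of type $10$. Then $V_{01}=V_{10}=1$ and

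$$G=\begin{bmatrix}1&\sqrt\theta\,\gamma^T\\0&M\end{bmatrix},\qquad g=\begin{pmatrix}\kappa\\ \beta\end{pmatrix}.$$

By Cramer's rule, $M$, $\beta$, $\gamma$ and $\kappa$ are bounded. The matrix $M$, which may have no rows, contains an identity matrix on whose columns $\gamma$ vanishes.

A determinant of type $01$ equals $\pm\kappa\det M_{\mathcal L}+O(\sqrt\theta)$ for some index set $\mathcal L$, and $|\det M_{\mathcal L}|\le V_{10}=1$. Hence $|\kappa|\ge1-O(\sqrt\theta)$. Rescale $g$ so that $\kappa=1$, and let $M,\beta,\gamma$ converge to $M^*,\beta^*,\gamma^*$.

For a basis $\mathcal L$ of $M^*$, let $\xi^{\mathcal L}$ be the basic solution of $M\xi=\beta$, and let $z^{\mathcal L}$ be the reduced cost vector of $\gamma$. Both converge. Put $\kappa_{\mathcal L}=1-\sqrt\theta\,\gamma^T\xi^{\mathcal L}$, which tends to one.

The column basis $\{1\}\cup\mathcal L$ has $x=(\kappa_{\mathcal L},\xi^{\mathcal L})$. The first row of its tableau consists of entries of $\sqrt\theta z^{\mathcal L}$, and the other rows are bounded. The row basis $\mathcal L$ has $h=(1,\sqrt\theta z^{\mathcal L})/\kappa_{\mathcal L}$ and a bounded tableau, all of whose rows are light. The pair $(\{1\}\cup\mathcal L,\mathcal L')$ therefore has $\tau=O(\theta)$ and

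$$p=\frac{\bigl((1-\theta)\kappa_{\mathcal L}^2+\theta\sum_j\sigma_j(\xi_j^{\mathcal L})^2\bigr)\bigl(1+\theta\|z^{\mathcal L'}\|^2\bigr)}{\kappa_{\mathcal L'}^2}. \tag{12}$$

*Step 4: three cases in which $p<1$.* The conditions below refer to the limit data.

(a) Suppose $\gamma^T\xi^{\mathcal L}>\gamma^T\xi^{\mathcal L'}$ for two bases. Then (12) gives $p\le1-\Omega(\sqrt\theta)$, and (B) holds.

(b) Suppose $\beta^*\neq0$ and $(M^*,\beta^*)$ has a basic row $\chi$ with $\|\chi\|<1$. Adding index $1$ to its row basis gives a row basis of $(G,g)$ with a bounded tableau and $h\to(0,\chi)$. Paired with any $\{1\}\cup\mathcal L$, it has $p\to\|\chi\|^2$, and (A) holds.

(c) Suppose $\gamma^*\ne0$ and the block (5) formed from $M^*$ and $\gamma^*$ has a basic solution $\zeta$ with $\sum_j\sigma_j\zeta_j^2<1$. The same index set is a column basis of $(G,g)$, with $\sqrt\theta\,x\to(0,\zeta)$. All rows of its tableau are light. Column $1$ of the tableau is $O(\theta^{-1/2})$ and the other columns are bounded. Paired with any row basis $\mathcal L$, it has $\tau=O(1)$ and $p\to\sum_j\sigma_j\zeta_j^2$, and (A) holds.

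*Step 5: the remaining case.* Suppose that none of (a)–(c) applies. Label the rows of $M^*$ by the columns of its identity matrix, and call these indices basic. Form a graph on the light indices and two further nodes $\mathsf b$ and $\mathsf c$. Join a basic $i$ to a nonbasic $j$ if $M^*_{ij}\ne0$. Join $\mathsf b$ to $i$ if $\beta_i^*\ne0$, and join $j$ to $\mathsf c$ if $\gamma_j^*\ne0$.

Suppose $\mathsf b,i_1,j_1,\dots,i_r,j_r,\mathsf c$ is a shortest path. It has no chords, so the submatrix on rows $i_1,\dots,i_r$ and columns $j_1,\dots,j_r$ is bidiagonal and nonsingular. Among these indices, $\beta^*$ is nonzero only at $i_1$ and $\gamma^*$ only at $j_r$. Exchanging the $i$'s for the $j$'s therefore gives a basic solution with $\xi_{j_r}\ne0$ and nonzero cost. The identity basis has cost zero, so (a) would apply. Hence there is no such path.

Let $E'$ be the set of light indices connected to $\mathsf b$, and let $E''$ be the rest. Then $M^*$ is a direct sum $M'\oplus M''$ on these sets. The vector $\beta^*$ is supported on the rows of $M'$, and $\gamma^*$ is supported on $E''$.

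If $\beta^*\neq0$, every basic row of the block formed by $M'$ and $\beta^*$ has norm at least one, because (b) fails. Theorem 4.2 then gives a basis of $M'$ with

$$\sum_j\sigma_j\xi_j^2\le\sum_{j\in E'}\sigma_j.$$

If $\gamma^*\ne0$, the failure of (c) and Theorem 4.2, applied to the block (5) formed from $M''$ and $\gamma^*$, likewise give a basis of $M''$ with

$$\|z\|^2\le\sum_{j\in E''}\sigma_j.$$

If $\beta^*$ or $\gamma^*$ vanishes, the corresponding inequality holds for any basis.

The union $\mathcal L$ of the two bases therefore satisfies $\sum_j\sigma_j(\xi_j^{\mathcal L})^2+\|z^{\mathcal L}\|^2\le1$ in the limit. With $\mathcal L'=\mathcal L$, equation (12) gives

$$p=1+\theta\Bigl(\sum_j\sigma_j(\xi^{\mathcal L}_j)^2+\|z^{\mathcal L}\|^2-1\Bigr)+o(\theta)\le1+o(\theta),$$

and (B) holds. □

---

**Algorithm 1** treebasis

**Require:** the tree of a $k$-nested matrix $AD$ with $n\ge2$ columns

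1. Set $\varepsilon=1/\lceil\log_2n\rceil$ and $\eta=(\varepsilon/2)^a$, with $a$ from Lemma 5.3.
2. Give each $1\times1$ block its column as column basis and $\emptyset$ as row basis.
3. **for** each node $(G,g)$, from the leaves upwards, **do**
4. &emsp; Take $\ell_j=\|x^j\|^2$ and $w_j=\|h^j\|^2$ from its subproblems.
5. &emsp; Choose $(\mathcal B,\mathcal R)$ minimizing $p+\eta\tau$, and compose as in Lemma 5.2.
6. **end for**
7. **return** the column basis of the root.

---

**Theorem 5.4.** *Let $A$ be $k$-nested with $n\ge2$ columns, and let $D$ be any positive diagonal matrix. Algorithm 1 returns a basis for which the matrix $C$ in (1) has condition number at most*

$$1+\|T\|_F^2\le1+3n\,\bigl(2\lceil\log_2n\rceil\bigr)^a,$$

*where $a$ depends only on $k$. For fixed $k$, given the tree, it takes $O(n)$ arithmetic operations.*

*Proof.* For a subproblem, let $f$ be the larger of the squared Frobenius norms of its two tableaus, and put

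$$\Psi=\|x\|^2\|h\|^2+\eta f.$$

A $1\times1$ block has $\Psi=1$. At a node, let $j^*$ be a subproblem with the most columns. Then $\theta\le\sum_{j\ne j^*}\ell_jw_j$, and Lemmas 5.2 and 5.3 give

$$\Psi\le\nu+\varepsilon\theta+\eta\sum_jf_j\le\Psi_{j^*}+(1+\varepsilon)\sum_{j\ne j^*}\Psi_j.$$

Every subproblem other than $j^*$ has at most half of the columns. By induction, a subproblem with $n'$ columns has $\Psi\le n'(1+\varepsilon)^{\log_2n'}$. At the root this gives $\eta\|T\|_F^2\le3n$. The bound follows because the eigenvalues of $C$ lie in $[1,1+\|T\|_F^2]$.

There are fewer than $n$ nodes, and at most $4^k$ pairs are compared at each. Only the two numbers $\|x\|^2$ and $\|h\|^2$ are passed upwards. The final index set is read off in one downward pass. □

## 6 Concluding Remarks

The maximum volume criterion uses only magnitudes, whereas optimality depends on signs. Theorem 3.1 makes both kinds of information available in one scaling. The complex example in Section 4 shows that something beyond magnitudes is needed.

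Two limitations remain. First, the fixed point argument gives no polynomial algorithm for finding the pair in (10) when the block is large; Algorithm 1 avoids this by enumeration inside small nodes. Second, (10) concerns one distinguished column. A version for several columns at once would be the natural route from single linking variables to matrices of bounded treewidth. Whether every real matrix has a basis preconditioner with condition number near $n$ remains open.

## References

[1] I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM J. Comput.*, 48(2):227–248, 2019.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] R. J. Duffin. The extremal length of a network. *J. Math. Anal. Appl.*, 5:200–215, 1962.

[4] Y. Emek and D. Peleg. A tight upper bound on the probabilistic embedding of series-parallel graphs. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2006.

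[5] D. R. Fulkerson. Networks, frames, blocking systems. In *Mathematics of the Decision Sciences, Part 1*, pages 303–334. American Mathematical Society, 1968.

[6] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261:1–21, 1997.

[7] D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*, 17:1–4, 1985.

[8] A. Lehman. On the width-length inequality. *Math. Programming*, 16:245–259, 1979.

[9] E. Michael. Continuous selections I. *Ann. of Math.*, 63:361–382, 1956.

[10] R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. *SIAM J. Optim.*, 15(1):96–100, 2004.

[11] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 262:191–208 and 281–297, 1956.

[12] Y. Nesterenko. Submatrices with the best-bounded inverses: an asymptotically tight upper bound for $\mathbb C^{n\times2}$. arXiv:2604.24087, 2026.

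[13] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.

[14] L. Schork and J. Gondzio. Maintaining a basis matrix in the linear programming interior point method. Technical Report ERGO 17-009, University of Edinburgh, 2017.

[15] R. Sengupta and M. Pautov. On the submatrices with the best-bounded inverses. arXiv:2604.05944, 2026.
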